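# Bidual Representation of Coherent Risk Measures: Characterization and Minimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balbás et al. (2023) expressed the expectile risk measure as the value of a linear problem with two non-negative random variables. This paper determines which continuous, coherent, and law-invariant risk measures on $L^1$ have a representation of this kind, and how small it can be. The bidual representation is extended, with solvability and complementary slackness, to maxima of finite mixtures of conditional values at risk (CVaR), parametrized in an explicit way by a compact convex set. The converse is then proved: these are the only risk measures in the above class that can be computed on $n$ equally likely scenarios, with vanishing error, by permutation-symmetric linear programs with $O(n)$ inequalities. The best constant in $O(n)$ is always an integer. It equals $2k$ for a mixture of $k$ distinct expectiles, and $2k+j+1$ if $j\ge1$ distinct CVaRs are added. In particular, for large $n$, the bidual problem of the expectile is a smallest symmetric formulation.

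**Keywords:** expectile; CVaR; dual and bidual representations; polyhedral risk measure; symmetric linear program

**JEL Classification:** C61; C02; G32

## 1. Introduction

Both the CVaR and the expectile can be optimized by linear programming (Rockafellar and Uryasev 2000; Jakobsons 2016; Kuzmenko et al. 2023). Balbás et al. (2023) obtained a linear problem for the expectile on an arbitrary probability space by dualizing its dual representation. Their Theorem 5 shows that this bidual problem is solvable, has no duality gap, and yields complementary slackness conditions. It uses only two inequalities per scenario. It is natural to ask which other risk measures can be handled with a fixed number of inequalities per scenario, and how many are required.

Earlier work mainly gives sufficient conditions. Eichhorn and Römisch (2005) and Guigues and Römisch (2012) define (extended) polyhedral risk measures as values of linear stochastic programs and give criteria for their coherence. Rockafellar and Uryasev (2013) and Pichler (2012) provide minimization formulas for mixtures, and Arcidiacono and Rossello (2025) give a linear formulation for distorted expectiles. In the negative direction, Pashkovich (2014), building on Yannakakis (1991), proved that exact symmetric formulations of the permutahedron need $n(n-1)/2$ inequalities. Up to an affine map, this polytope is the dual feasible set of one particular spectral risk measure. Levin and Chandrasekaran (2023) construct limits of symmetric conic descriptions whose coefficients are assumed to be consistent across dimensions. We are not aware of an earlier necessary and sufficient condition for a risk measure to have symmetric formulations of linear size.

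This paper gives such a condition for continuous, coherent, and law-invariant risk measures on $L^1$. Section 2 recalls the expectile theorem and extends it to a family of risk measures $\rho_Q$ (Theorem 2). Section 3 states the main result, Theorem 3. It shows that no risk measure outside this family has symmetric linear programs of linear size, even if a vanishing error is tolerated and the coefficients change arbitrarily with the number of scenarios. It also identifies the optimal number of inequalities per scenario. Sections 4 and 5 complete the proof. Section 6 computes this number for all finite mixtures of expectiles and CVaRs (Theorem 4) and in the co-monotonically additive case. Section 7 discusses the limitations and concludes.

## 2. Dual and Bidual Representations

### 2.1. Expectiles

Random variables represent gains. Throughout, a *risk measure* is a continuous, law-invariant functional $\rho:L^1\to\mathbb R$ that is coherent in the sense of Artzner et al. (1999). It is $1$-Lipschitz for $\|\cdot\|_\infty$ and $\kappa$-Lipschitz for $\|\cdot\|_1$, for some $\kappa$. Moreover,

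$$\rho(y)=\max\{-\mathbb E(yz);\ z\in\Delta_\rho\}$$

for a unique convex and weak\*-compact set $\Delta_\rho\subset L^\infty$. This set consists of all $z$ such that $-\mathbb E(yz)\le\rho(y)$ for every $y$.

For $\mu\in(0,1/2)$, set $\beta=(1-\mu)/\mu$. The expectile risk $\mathcal E_\mu(y)$ is the unique $\lambda$ with $\mathbb E(y+\lambda)^+=\beta\,\mathbb E(y+\lambda)^-$. For $\mu^*\in(0,1)$,

$$CVaR_{1-\mu^*}(y)=\min_t\{t+\mathbb E(y+t)^-/\mu^*\}.$$

**Theorem 1** (Delbaen 2013; Balbás et al. 2023, Theorem 5)**.** *$\mathcal E_\mu(y)$ is the maximum of $-\mathbb E(yz)$ over the pairs $(\xi,z)$ with $\xi\in\mathbb R$, $\mathbb E(z)=1$, and $\xi\le z\le\beta\xi$. It is also the value of the solvable problem*

$$\text{Min }\lambda\quad\begin{cases}y=\lambda_m-\lambda_M-\lambda\\ \mathbb E(\lambda_m)=\beta\,\mathbb E(\lambda_M)\\ \lambda_m,\lambda_M\ge0,\end{cases}\tag{1}$$

*where $\lambda\in\mathbb R$ and $\lambda_m,\lambda_M\in L^1$. Feasible elements of the two problems are both optimal if and only if $\lambda_m(z-\xi)=\lambda_M(\beta\xi-z)=0$.*

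### 2.2. A General Bidual Problem

Take an integer $N\ge0$. A compact convex set $Q$ of pairs $(a,b)\in\mathbb R_+^N\times\mathbb R_+^N$ is *admissible* if it contains a point with strictly positive coordinates and $\sum_i a_i\le1$ on $Q$. Let $\rho_Q(y)$ be the value of

$$\text{Max }-\mathbb E(yz)\quad\begin{cases}z=1+z_1+\dots+z_N\\ \mathbb E(z_i)=0,\quad -a_i\le z_i\le b_i\\ (a,b)\in Q.\end{cases}\tag{2}$$

**Theorem 2** (Bidual representation of $\rho_Q$)**.** *Let $Q$ be admissible. On any probability space, $\rho_Q$ is a risk measure, (2) is solvable, and $\rho_Q(y)$ is the value of the solvable problem*

$$\text{Min }\lambda\quad\begin{cases}y=\lambda_m^i-\lambda_M^i-\lambda^i,& i=1,\dots,N\\ \lambda+\mathbb E(y)\ge\sum_i\big(a_i\mathbb E(\lambda_m^i)+b_i\mathbb E(\lambda_M^i)\big),&\text{for all }(a,b)\in Q\\ \lambda_m^i,\lambda_M^i\ge0,\end{cases}\tag{3}$$

*where $\lambda,\lambda^i\in\mathbb R$ and $\lambda_m^i,\lambda_M^i\in L^1$. Feasible elements of (2) and (3) are both optimal if and only if the second constraint of (3) is an equality at the point $(a,b)$ used in (2), and*

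$$\lambda_m^i(z_i+a_i)=\lambda_M^i(b_i-z_i)=0,\qquad i=1,\dots,N.\tag{4}$$

**Proof.** For feasible elements,

$$\lambda+\mathbb E(yz)=\Big[\lambda+\mathbb E(y)-\sum_i\big(a_i\mathbb E(\lambda_m^i)+b_i\mathbb E(\lambda_M^i)\big)\Big]+\sum_i\mathbb E\big(\lambda_m^i(z_i+a_i)+\lambda_M^i(b_i-z_i)\big).$$

All terms are non-negative, so it suffices to find feasible elements for which they vanish. Set

$$\Phi(t,a,b)=\sum_i\big(a_i\mathbb E(y+t_i)^++b_i\mathbb E(y+t_i)^-\big).$$

This function is convex in $t\in\mathbb R^N$ and linear in $(a,b)$. Since $Q$ has a strictly positive point, $\max_Q\Phi$ is coercive in $t$. The minimax theorem therefore gives a saddle point $(t,a,b)$. The first-order condition in $t_i$ provides a constant $c_i\in[-a_i,b_i]$ such that

$$z_i=-a_i\chi_{\{y+t_i>0\}}+b_i\chi_{\{y+t_i<0\}}+c_i\chi_{\{y+t_i=0\}}$$

has mean zero, where $\chi$ denotes an indicator. Take $\lambda^i=t_i$, $\lambda_m^i=(y+t_i)^+$, $\lambda_M^i=(y+t_i)^-$, and $\lambda=\Phi(t,a,b)-\mathbb E(y)$. These choices are feasible and every term above vanishes. In particular,

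$$\rho_Q(y)=-\mathbb E(y)+\min_t\max_{(a,b)\in Q}\Phi(t,a,b),\tag{5}$$

so $\rho_Q$ is law-invariant. The variables $z$ in (2) have mean one and form a convex weak\*-compact set. Hence $\rho_Q$ is continuous, sublinear, and translation-invariant. Lastly, $\sum_i a_i\le1$ gives $z\ge0$ and thus monotonicity. This is the only use of that inequality. □

**Remark 1.** Theorem 1 is the case where $N=1$ and $Q$ is the segment joining $(0,\beta-1)$ and $(1-1/\beta,0)$, with $\xi=1-a$. Indeed, (1) is (3) with the constraints at both endpoints turned into equalities. They are equalities at every optimum. This is clear for constant $y$. For other $y$, (5) gives $\rho_Q(y)>-\mathbb E(y)$, so the optimal $(a,b)$ is not an endpoint, and Theorem 2 applies.

Similarly, $Q=\{(1,1/\mu^*-1)\}$ gives the CVaR bidual representation of Balbás et al. (2021). In general, exchanging the two optimizations in (5) yields

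$$\rho_Q(y)=\max_{(a,b)\in Q}\Big\{-\Big(1-\sum_i a_i\Big)\mathbb E(y)+\sum_{i:\,a_i>0}a_i\,CVaR_{b_i/(a_i+b_i)}(y)\Big\},\tag{6}$$

with $CVaR_0=-\mathbb E$. Formula (5) follows the idea of minimizing an error over constant shifts (Rockafellar and Uryasev 2013). For the expectile, it is close to the piecewise linear formula of Kuzmenko et al. (2023).

## 3. Optimization Problems Representing a Risk Measure

From now on, $\Omega=(0,1)$ with the Lebesgue measure. Let $\mathcal S_n\cong\mathbb R^n$ be the space of functions that are constant on each interval $((i-1)/n,i/n)$. It models $n$ equally likely scenarios. The space $\mathcal S=\bigcup_n\mathcal S_n$ is dense in $L^1$.

**Definition 1.** A *pair of order $r$* consists of a subspace $V\subset\mathbb R\times\mathbb R^r$ and a convex set $C\subset\mathbb R^2\times\mathbb R^r$. A triple $(\lambda,y,u)\in\mathbb R\times L^1\times(L^1)^r$ is *feasible* if

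$$u\ge0,\qquad (y-\mathbb E(y),u-\mathbb E(u))\in V\ \text{ a.s.},\qquad(\lambda,\mathbb E(y),\mathbb E(u))\in C.\tag{7}$$

For given $y$, let $F(y)$ be the infimum of $\lambda$ over the feasible triples. The pair is a *linear representation* of $\rho$ if $F=\rho$ on $L^1$. The least order of such a representation is $\operatorname{ord}(\rho)$, which is $\infty$ if there is none.

**Remark 2.** This definition covers every problem with the following ingredients: finitely many real and integrable variables, a linear objective, pointwise linear equations and $r$ pointwise linear inequalities with deterministic coefficients, and convex constraints on the real variables and the expectations.

To see this, let $u$ be the slacks of the $r$ inequalities and $\lambda$ the objective. Split every pointwise equation into its centered part and its expectation. Projecting out the remaining variables gives $V$ from the centered equations and $C$ from the other constraints. If the problem has finitely many constraints, all linear, then $C$ is polyhedral. Thus (1) has order $2$, (3) has order $2N$, and the one-period (extended) polyhedral risk measures on $L^1$ are included.

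The next notion does not assume any model valid for all $n$.

**Definition 2.** A *program on $n$ scenarios* is an affine subspace $W\subset\mathbb R\times\mathcal S_n\times\mathbb R^I$, with $I$ finite. Its *size* is $|I|$, and its value is

$$f(y)=\inf\{\lambda;\ (\lambda,y,s)\in W,\ s\ge0\}.$$

It is *symmetric* if, for every permutation $\pi$ of the scenarios, there is a permutation $\tau$ of $I$ such that $(\lambda,y,s)\mapsto(\lambda,\pi y,\tau s)$ preserves $W$. Its *error* is $\sup\{|f(y)-\rho(y)|;\ y\in\mathcal S_n,\ \|y\|_\infty\le1\}$. An *approximating sequence* for $\rho$ consists of symmetric programs, one for each $n$ in an infinite set, whose errors tend to zero.

A linear program with $y$ on its right-hand side takes this form when $s$ is the vector of slacks and the other variables are projected out. Its size is then the number of inequalities, including sign constraints. It is symmetric whenever relabeling the scenarios merely permutes its variables and constraints.

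**Theorem 3** (Characterization and minimal size)**.** *For a continuous, coherent, and law-invariant $\rho:L^1\to\mathbb R$, the following are equivalent:*

*(a) $\rho=\rho_Q$ for some admissible $Q$, so that Theorem 2 applies.*

*(b) $\operatorname{ord}(\rho)<\infty$.*

*(c) $\rho$ has an approximating sequence of size $O(n)$.*

*Moreover:*

*(d) $Q$ can be taken to be a polytope if and only if $\rho$ has a linear representation with polyhedral $C$.*

*(e) If $r=\operatorname{ord}(\rho)<\infty$, every approximating sequence has size at least $rn$ for all large $n$, and some approximating sequence, defined for every $n$, has size $rn+o(n)$. If $\operatorname{ord}(\rho)=\infty$, the size divided by $n$ tends to infinity along every approximating sequence.*

The proof needs three preliminary lemmas. Feasible triples form a convex set, which is stable under conditional expectations and under permutations of the intervals defining $\mathcal S_n$. In particular, if $y\in\mathcal S_n$, one may take $u\in\mathcal S_n^r$ in (7).

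Write $y\preceq y'$ if $y$ is a convex combination of permutations of $y'$ in some $\mathcal S_n$ containing both. In that case, $\rho(y)\le\rho(y')$, and $F(y)\le F(y')$ for every pair.

**Lemma 1.** *If $y\in\mathcal S$, $\|y\|_\infty\le R$, and $d\ge2$, there exist $y_-,y_+\in\mathcal S_d$ with*

$$y_-\preceq y\preceq y_+,\qquad\|y_\pm\|_\infty\le3R,\qquad|\rho(y_\pm)-\rho(y)|\le4\kappa R/d.$$

**Proof.** We may assume that $y$ is non-decreasing. Let $y_-$ be its conditional expectation in $\mathcal S_d$, and set

$$y_+=y_--2R\chi_{(0,1/d)}+2R\chi_{(1-1/d,1)}.$$

The function $p\mapsto\int_0^p(y_--y)$ is non-negative, is $2R$-Lipschitz, and vanishes at the multiples of $1/d$. It is therefore at most $2R\min\{p,1/d,1-p\}=\int_0^p(y_--y_+)$. Thus $\int_0^py_+\le\int_0^py\le\int_0^py_-$, with equalities at $p=1$. For non-decreasing vectors, these inequalities are equivalent to $y_-\preceq y\preceq y_+$ (Rado 1952). The last claim follows from $\|y_+-y_-\|_1=4R/d$. □

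Call a point $(\lambda,e,\bar u)\in C$ *positive* if all coordinates of $\bar u$ are strictly positive.

**Lemma 2.** *Let $(V_k,C_k)$ and $(V,C)$ be pairs of the same order. Suppose that the orthogonal projections onto $V_k$ converge to the one onto $V$, that every point of $C$ is a limit of points of $C_k$, and that $C$ has a positive point. Let $(\lambda,y,u)$ be feasible for $(V,C)$, with $y\in\mathcal S$, and let $\varepsilon>0$. For all large $k$, $(V_k,C_k)$ has a feasible triple $(\lambda_k,y_k,u_k)$ with $y_k\in\mathcal S$ and $|\lambda_k-\lambda|+\|y_k-y\|_\infty<\varepsilon$.*

**Proof.** Take $(y,u)\in\mathcal S_d^{1+r}$. A positive point is a constant feasible triple. Mixing with it, with a small weight, makes every value of $u$ strictly positive. Now project the centered values onto $V_k$ and approximate $(\lambda,\mathbb E(y),\mathbb E(u))$ in $C_k$. There are finitely many values, so they converge uniformly, and $u_k>0$ for large $k$. □

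**Lemma 3.** *Suppose that a pair of order $r$ satisfies $F(y)=\rho(y)$ for all $y\in\mathcal S$ with $\|y\|_\infty<R$, where $R>0$. Then $\rho$ has a linear representation of order at most $r$ in which $C$ is a closed convex cone with a positive point, and $F(y)$ is attained for every $y\in L^1$. If the initial set $C$ is polyhedral, so is the final one.*

Representations with these properties will be called *regular*.

**Proof.** First intersect $C$ with $\{\bar u\ge0\}$. If $(\lambda,y,u)$ is feasible and $y\in\mathcal S$, convexity and $F(0)=0$ give $\theta\rho(y)=F(\theta y)\le\theta\lambda$ for small $\theta>0$. Hence $F\ge\rho$ on $\mathcal S$. After replacing $C$ with $\bigcup_{t>0}tC$, homogeneity gives $F=\rho$ on $\mathcal S$.

If $\bar u_l=0$ throughout $C$, then $u_l=0$ in every feasible triple. In that case, intersect $V$ with $\{u_l=0\}$ and delete this coordinate. After all such deletions, $C$ has a positive point by convexity. Lemma 2, applied to a constant sequence, shows that replacing $C$ with its closure preserves $F=\rho$ on $\mathcal S$.

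Suppose next that $(0,0,w)\in C$ and $w_l>0$. A step triple satisfying all of (7), except possibly $u_l\ge0$, becomes feasible when a large multiple of $w$ is added to $u$. We can therefore project the coordinate $l$ out of both $V$ and $C$ without changing $F$ on $\mathcal S$. Take the closure again and repeat. The process stops because the order decreases, and it preserves polyhedrality. The final closed cone contains no $(0,0,w)$ with $w\neq0$, so there is a constant $K$ with

$$\|\bar u\|\le K(|\lambda|+|e|)\qquad\text{for }(\lambda,e,\bar u)\in C.\tag{8}$$

It remains to consider $y\in L^1$. Let $y_k$ be its conditional expectation in $\mathcal S_{2^k}$. Then $F(y)\ge F(y_k)=\rho(y_k)\to\rho(y)$.

For the converse, choose feasible triples $(\lambda_k,y_k,u_k)$ with $\lambda_k\to\rho(y)$. By (8), the $u_k$ are bounded in $L^1$, and we may assume $\mathbb E(u_k)\to\bar u$. Every bounded sequence in $L^1$ has a subsequence whose Cesàro means converge almost surely to an integrable limit (Komlós 1967). Call this limit $u$. Then $u\ge0$, $(y-\mathbb E(y),u-\bar u)\in V$, and $(\rho(y),\mathbb E(y),\bar u)\in C$. Taking expectations gives $(0,\mathbb E(u)-\bar u)\in V$, and Fatou's lemma gives $\mathbb E(u)\le\bar u$. Hence $(\rho(y),y,u+\bar u-\mathbb E(u))$ is feasible. □

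## 4. Linking Linear and Bidual Representations

This section reduces every linear representation to the form (3). Fix a regular representation of order $r$. Since non-constant gains occur in feasible triples,

$$V=\mathbb R(1,g)\oplus(\{0\}\times U)$$

for a vector $g\in\mathbb R^r$ and a subspace $U\subset\mathbb R^r$. Let $\Pi$ be the orthogonal projection onto $U$, and consider the polyhedra

$$D(\eta)=\{v\in\mathbb R_+^r;\ \Pi v=\Pi\eta\},\qquad\eta\in\mathbb R_+^r.\tag{9}$$

Their basic solutions, in the sense of linear programming, have the form $M\Pi\eta$, where $M$ runs over a fixed finite set of linear maps $U\to\mathbb R^r$. The vertices of $D(\eta)$ are the non-negative basic solutions.

**Proposition 1.** *If $\operatorname{ord}(\rho)<\infty$, then $\rho=\rho_Q$ for an admissible $Q$. If $\rho$ has a linear representation with polyhedral $C$, then $Q$ can be a polytope.*

**Proof.** By Lemma 3, we may use a regular representation. Consider $y\in\mathcal S$ with $\mathbb E(y)=0$.

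*Step 1: elimination of $u$.* Given $\bar u$, set $x=\bar u+yg$. A variable $u$ with mean $\bar u$ satisfying the first two conditions of (7) exists if and only if $x+w\ge0$ for some $U$-valued step function $w$ with mean zero. By Farkas' lemma, this is equivalent to $\mathbb E(v\cdot x)\ge0$ for all step functions $v\ge0$ with $\Pi v$ constant. In other words,

$$\mathbb E\big(h(\eta,x)\big)\ge0\ \text{ for all }\eta\ge0,\qquad\text{where }h(\eta,x)=\inf_{v\in D(\eta)}v\cdot x.\tag{10}$$

Finitely many conditions suffice in (10), by the basis decomposition argument of Walkup and Wets (1969). Indeed, $h(\eta,x)$ is finite if and only if $v\cdot x\ge0$ for the finitely many generators $v$ of the cone $D(0)$. If it is finite, some basis is both primal and dual feasible. This basis remains optimal when $\eta$ is replaced by any element of

$$\Gamma(\eta)=\{\eta'\ge0;\ M\Pi\eta'\ge0\text{ for every }M\text{ such that }M\Pi\eta\ge0\}.$$

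Thus $h(\cdot,x)$ is linear on $\Gamma(\eta)$. There are finitely many of these polyhedral cones, and they cover $\mathbb R_+^r$. Hence (10) reduces to $\mathbb E(v\cdot x)^-\le0$ for the generators of $D(0)$, together with

$$\mathbb E\Big(\max_{v\text{ vertex of }D(\eta)}(-v\cdot x)\Big)\le0$$

for the generators $\eta$ of these cones. Each of these finitely many conditions has the form

$$\mathbb E(\phi(y))\le0,\qquad\phi(\zeta)=\max_{0\le l\le q}\big(c_l\zeta+\delta_l(\bar u)\big),\tag{11}$$

where $c_0>\dots>c_q$ and each $\delta_l$ is a maximum of finitely many linear forms. None of these data depends on $y$.

*Step 2: separation of the kinks.* Put $\gamma_i=c_{i-1}-c_i>0$. We claim that (11) holds if and only if there are real numbers $e,t_i,s_i$ with $s_i\ge\mathbb E(y+t_i)^-$ and

$$e+\sum_{i=1}^q\gamma_is_i\le0,\qquad e-\sum_{i=1}^l\gamma_it_i\ge\delta_l(\bar u)\quad(0\le l\le q).\tag{12}$$

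Consider $\psi(\zeta)=c_0\zeta+e+\sum_i\gamma_i(\zeta+t_i)^-$. It dominates the affine functions $c_l\zeta+e-\sum_{i\le l}\gamma_it_i$. Thus (12) gives $\phi\le\psi$ and $\mathbb E(\psi(y))\le0$.

Conversely, let $-t_i$ be the kink of $\phi$ whose subdifferential contains $[c_i,c_{i-1}]$. Then $t_1\le\dots\le t_q$, and $\phi=\psi$ for a suitable $e$. With this ordering, each of the affine functions above touches $\psi$, so its intercept is at least $\delta_l(\bar u)$. Taking $s_i=\mathbb E(y+t_i)^-$ proves the claim.

Collect all the pairs $(t_i,s_i)$ arising from the conditions (11), and let $N$ be their number. Define

$$T(y)=\{(\alpha,\sigma);\ \alpha\ge\mathbb E(y+t)^+\text{ and }\sigma\ge\mathbb E(y+t)^-\text{ for some }t\}.$$

One has $s\ge\mathbb E(y+t)^-$ if and only if $(s+t,s)\in T(y)$. The direct implication follows from $\mathbb E(y+t)^+=t+\mathbb E(y+t)^-$. For the converse, let $t'$ witness the membership, and compare negative parts if $t\ge t'$ and positive parts if $t\le t'$.

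Now combine $(\lambda,0,\bar u)\in C$ with the systems (12), and project onto $(\lambda,(s_i+t_i,s_i)_{i\le N})$. This gives a convex cone $C'$, polyhedral if $C$ is. Since $T(y)$ is upward closed,

$$\rho(y)=\inf_{X\in T(y)^N}\nu(X),\qquad\text{where }\nu(X)=\inf\{\lambda;\ (\lambda,X')\in C'\text{ for some }X'\ge X\}.\tag{13}$$

Because $T(0)=\mathbb R_+^2$ and $\rho(0)=0$, the function $\nu$ maps $\mathbb R_+^{2N}$ into $[0,\infty]$. It is non-decreasing and sublinear.

*Step 3: construction of $Q$.* Let $A_i$ and $B_i$ be the values of $\nu$ at the unit vectors of the coordinates $\alpha_i$ and $\sigma_i$. If $B_i=\infty$, a finite value in (13) requires $\sigma_i=0$, and hence $\alpha_i\ge|\min y|$. Then $A_i|\min y|\le\rho(y)\le\kappa\|y\|_1$ for every non-zero centered $y\in\mathcal S$, which forces $A_i=0$. Likewise, $A_i=\infty$ forces $B_i=0$.

If $A_i=0$, the point $(|\min y|,0)\in T(y)$ can be used in position $i$ at no cost. By monotonicity and subadditivity, (13) is unchanged if that position is set to zero and deleted. If $B_i=0$, use $(0,\max y)$ instead. After these deletions, $0<A_i,B_i<\infty$ for every $i$.

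Consequently, $X\mapsto\nu(X^+)$ is finite, non-decreasing, and sublinear on $\mathbb R^{2N}$. It is the support function of a compact convex set $Q\subset\mathbb R_+^{2N}$, which is a polytope in the polyhedral case. Every coordinate is positive somewhere on $Q$, so $Q$ has a strictly positive point. Comparing (13) with (5) gives $\rho=\rho_Q$ on centered step functions. Translation invariance and continuity extend this to $L^1$.

Finally, take a strictly positive $(a,b)\in Q$ and a small $p>0$. The variables $z_i=a_i(p-\chi_{(0,p)})/(1-p)$ are feasible in (2), so

$$0\ge\rho(\chi_{(0,p)})\ge-p\Big(1-\sum_ia_i\Big).$$

Strictly positive points are dense in $Q$. Hence $Q$ is admissible. □

## 5. Linking Scenario Programs and Linear Representations

We first show that a small symmetric program has the form (7). The description of the orbits in the proof follows Yannakakis (1991) and Pashkovich (2014). The preliminary averaging is also used by Atserias et al. (2019).

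**Lemma 4.** *Let $n\ge10$, and consider a symmetric program of size less than both $(r+1)n$ and $n(n-1)/2$. Its value is the restriction to $\mathcal S_n$ of the function $F$ of a pair of order at most $r$ with polyhedral $C$.*

**Proof.** We may assume $W\ne\emptyset$. Let $G$ be the group of pairs $(\pi,\tau)$ preserving $W$, with $\pi$ in the alternating group $\mathfrak A_n$. Let $H$ be the kernel of the surjection $G\to\mathfrak A_n$. Averaging over $H$ leaves $(\lambda,y)$ unchanged. We may therefore require $s$ to be constant on each $H$-orbit and keep one variable per orbit. Then $\mathfrak A_n=G/H$ acts on the variables and preserves the resulting space $W$.

For $n\ge10$, a subgroup of $\mathfrak A_n$ of index less than $n(n-1)/2$ is either $\mathfrak A_n$ or the stabilizer of a point (Dixon and Mortimer 1996, Theorem 5.2A). Thus $s$ consists of a fixed vector $s^0$ and of $u\in\mathcal S_n^{r'}$, with $r'\le r$, whose components are permuted like $y$.

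The ambient space is the direct sum of its fixed subspace and $\mathbb R^{1+r'}\otimes Z_n$, where $Z_n$ is the space of zero-sum vectors. Since $\mathfrak A_n$ is doubly transitive, $Z_n$ is non-trivial and absolutely irreducible. By Schur's lemma, every invariant subspace is the sum of a subspace of fixed vectors and $V\otimes Z_n$, for some subspace $V\subset\mathbb R^{1+r'}$.

Averaging shows that $W$ contains a fixed point. Hence $(\lambda,y,u,s^0)\in W$ if and only if the centered values of $(y,u)$ lie in $V$ and $(\lambda,\mathbb E(y),\mathbb E(u),s^0)$ lies in a certain affine space. Imposing $s^0\ge0$ and projecting out $s^0$ gives $C$. □

The pairs obtained for different $n$ are unrelated and might degenerate. The next proof prevents this by rescaling them so that a positive point survives in the limit.

**Proposition 2.** *If $\rho$ has an approximating sequence of size less than $(r+1)n$, then $\operatorname{ord}(\rho)\le r$.*

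**Proof.** For large $n$ in the sequence, Lemma 4 gives pairs $(V_n,C_n)$ with values $F_n$ and errors $\varepsilon_n\le1$, where $\varepsilon_n\to0$.

The feasible triples in $\mathbb R\times\mathcal S_n\times\mathcal S_n^{r'}$ with $|\lambda|\le2$ and $\|y\|_\infty\le1$ form a polyhedron. Its projection onto $(\lambda,y)$ is a polytope containing the graph of $F_n$ over the unit cube. Lift each vertex of this polytope to a feasible triple, and replace $C_n$ with the convex hull of the corresponding points $(\lambda,\mathbb E(y),\mathbb E(u))$. This makes $C_n$ compact and leaves $F_n$ unchanged on the unit cube of $\mathcal S_n$.

Delete the coordinates of $\bar u$ that vanish on $C_n$, as in Lemma 3. Rescale each remaining coordinate, in both $V_n$ and $C_n$, so that its maximum on $C_n$ is one. The sets $C_n$ are now uniformly bounded. Along a subsequence, the order is constant, the projections onto $V_n$ converge to the projection onto a subspace $V$, and $C_n$ converges to a compact convex set $C$ in the Hausdorff metric. Every coordinate of $\bar u$ is non-negative and has maximum one on $C$, so $C$ has a positive point.

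Apply Lemma 1 with $d=n$. From $F_n(y_-)\le F_n(y)\le F_n(y_+)$,

$$|F_n(y)-\rho(y)|\le\varepsilon_n+\frac{4\kappa}{3n}\qquad\text{for all }y\in\mathcal S\text{ with }\|y\|_\infty\le\frac13.\tag{14}$$

Fix $d$ and $y\in\mathcal S_d$ with $\|y\|_\infty<1/3$, and let $F$ be the value of $(V,C)$. Choose $(V_n,C_n)$-feasible triples $(\lambda_n,y,u_n)$ with $\lambda_n\to\rho(y)$ and with the components of $u_n$ in $\mathcal S_d$. These components are non-negative with means at most one, so they are bounded by $d$. A cluster point is feasible for $(V,C)$, and thus $F(y)\le\rho(y)$. Lemma 2, (14), and the continuity of $\rho$ give $F(y)\ge\rho(y)$. Lemma 3 completes the proof. □

**Proposition 3.** *If $r=\operatorname{ord}(\rho)<\infty$, there is an approximating sequence, defined for every $n$, of size $rn+o(n)$.*

**Proof.** Take a regular representation $(V,C)$ of order $r$, and $\varepsilon>0$. Choose $d\ge2$ with $4\kappa/d\le\varepsilon/2$. Divide $[-3,3]^d\subset\mathcal S_d$ into cubes of side at most $\varepsilon/2$, and choose an optimal triple at every vertex. Let $C_\varepsilon\subset C$ be the convex hull of their points $(\lambda,\mathbb E(y),\mathbb E(u))$, and let $F_\varepsilon$ be the value of $(V,C_\varepsilon)$. For $y\in\mathcal S$ with $\|y\|_\infty\le1$, Lemma 1 and convexity give

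$$\rho(y)\le F_\varepsilon(y)\le F_\varepsilon(y_+)\le\rho(y_+)+\varepsilon/2\le\rho(y)+\varepsilon.$$

On $\mathcal S_n$, this pair is a symmetric program of size $rn+c(\varepsilon)$, where $c(\varepsilon)$ counts the inequalities of the polytope $C_\varepsilon$. Let $\varepsilon$ tend to zero slowly enough that $c(\varepsilon)=o(n)$. □

**Proof of Theorem 3.** Theorem 2 and Remark 2 give $(a)\Rightarrow(b)$, with polyhedral $C$ when $Q$ is a polytope. Proposition 1 gives $(b)\Rightarrow(a)$ and completes (d). Proposition 3 gives $(b)\Rightarrow(c)$ and the upper bound in (e). Proposition 2, which applies to every subsequence, gives $(c)\Rightarrow(b)$ and both lower bounds in (e). □

## 6. Illustrative Examples

### 6.1. Combining Expectiles and CVaR

A mixture can be represented by using one bidual problem for each component, at a cost of two inequalities per component and scenario. The next result shows that no saving is possible for expectiles, whereas each CVaR after the first costs exactly one.

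**Theorem 4** (Order of a mixture)**.** *Let $\mu_1,\dots,\mu_k\in(0,1/2)$ be distinct, let $0<\mu_1^*<\dots<\mu_j^*<1$, and let*

$$\rho=-w_0\mathbb E+\sum_{i=1}^kw_i\mathcal E_{\mu_i}+\sum_{l=1}^jw_l^*\,CVaR_{1-\mu_l^*},$$

*where $w_0\ge0$, the other weights are strictly positive, and all weights add up to one. Then*

$$\operatorname{ord}(\rho)=\begin{cases}2k,&j=0,\\2k+j+1,&j\ge1.\end{cases}$$

*For all large $n$, the least size of a symmetric program computing $\rho$ exactly on $\mathcal S_n$ is $\operatorname{ord}(\rho)\,n$.*

The lower bound uses the polyhedra (9).

**Lemma 5.** *Fix a regular representation of a risk measure $\rho$. Let $z\in\Delta_\rho$ be measurable for a finite partition $\mathcal P$ into sets of positive probability. There is a $\mathcal P$-measurable $v$, with mean $\eta\ge0$ and values in $D(\eta)$, such that $z=1+g\cdot(v-\eta)$. Moreover, $1+g\cdot(v'-\eta)\in\Delta_\rho$ for every bounded $D(\eta)$-valued $v'$ with mean $\eta$.*

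**Proof.** Consider the convex set of $\mathcal P$-measurable triples satisfying the last two conditions of (7). On it, $u\ge0$ implies $\lambda+\mathbb E(yz)\ge0$, and the positive point of $C$ gives Slater's condition. There is therefore a $\mathcal P$-measurable multiplier $v\ge0$ such that

$$\lambda+\mathbb E(yz)-\mathbb E(u\cdot v)\ge0$$

on the whole set. Put $\eta=\mathbb E(v)$. Constant triples give $\bar u\cdot\eta\le\lambda+e$ on $C$. The triples $\pm(0,y,yg+w)$, with $y$ and $w$ centered and $w$ taking values in $U$, show that $z-g\cdot v$ and $\Pi v$ are constant. Since $\mathbb E(z)=1$, the first claim follows.

For $z'=1+g\cdot(v'-\eta)$ and any feasible triple,

$$0\le\mathbb E(u\cdot v')=\mathbb E(u)\cdot\eta+\mathbb E(yz')-\mathbb E(y)\le\lambda+\mathbb E(yz').$$

Hence $z'\in\Delta_\rho$. □

**Proof of Theorem 4.** *Upper bound.* Use (1) for each expectile. If $j\ge1$, represent the CVaR part by

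$$\text{Min }\sum_lw_l^*t_l+\mathbb E(\theta)\qquad\text{subject to}\qquad\theta\ge-\sum_{l\ge q}\frac{w_l^*}{\mu_l^*}(y+t_l),\quad q=1,\dots,j+1,\tag{15}$$

with $t\in\mathbb R^j$ and $\theta\in L^1$. This is a step-spectrum form of the infimum representation in Pichler (2012), and it can be checked directly. The choice $\theta=\sum_l(w_l^*/\mu_l^*)(y+t_l)^-$ is feasible, so the value is at most the CVaR part.

Conversely, take increasing events $E_l$ of probabilities $\mu_l^*$ on which $y$ takes its lowest values. Feasibility implies $\theta\ge-\sum_l(w_l^*/\mu_l^*)(y+t_l)\chi_{E_l}$, and taking expectations gives the reverse inequality.

The combined problem has the claimed order and no inequalities other than the pointwise ones. It thus gives exact symmetric programs of the claimed size. By Theorem 3(e), it remains to bound $\operatorname{ord}(\rho)$ from below. Take a regular representation of least order $r=\dim U+\dim U^\perp$, and assume $j+k\ge1$.

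*A family of extreme points.* Put $\beta_i=(1-\mu_i)/\mu_i$. For $y\in C^1[0,1]$ and $p_i\in(0,1)$, define

$$\Psi_{i,p_i}(y)=\int_0^1\big(1+(\beta_i-1)\chi_{(0,p_i)}(\omega)\big)\big(y(\omega)-y(p_i)\big)\,d\omega.$$

This vanishes if and only if $\mathcal E_{\mu_i}(y)=-y(p_i)$. Regard these functionals as signed measures. If the $p_i$ are distinct, their absolutely continuous parts are linearly independent, because the densities jump at different points.

For $y(\omega)=\omega$, the functionals vanish at the distinct points $p_i=1/(1+\sqrt{\beta_i})$. By linear independence, for every nearby $p=(p_1,\dots,p_k)$ they all vanish at a small $C^1$ perturbation of this function. Indeed, the perturbation can be found from a non-singular $k\times k$ system that depends continuously on $p$. We can therefore choose a non-empty open set $O\subset\mathbb R^k$ on which

$$Y_p=\{y\in C^1[0,1];\ y'>0,\ \Psi_{i,p_i}(y)=0\text{ for all }i\}$$

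is non-empty, and on which the numbers $p_i,\mu_l^*$ are distinct and in a fixed order. Denote them by $P_1<\dots<P_{j+k}$. If $k=0$, then $O$ is a single point.

For $y\in Y_p$, complementary slackness shows that every component of $\rho$ has a unique optimal density. The set $\Delta_\rho$ is the weighted sum of the corresponding sets of the components. Thus $-\mathbb E(yz)$ has a unique maximizer on $\Delta_\rho$, of the form

$$z_p=c+\sum_{q=1}^{j+k}\gamma_q\chi_{(0,P_q)}.$$

Here $c$ depends only on $p$, and the jumps $\gamma_q$ are

$$\frac{w_i(\beta_i-1)}{1+(\beta_i-1)p_i}\ \text{ at }p_i,\qquad\frac{w_l^*}{\mu_l^*}\ \text{ at }\mu_l^*.\tag{16}$$

In particular, $z_p$ is extreme in $\Delta_\rho$. Apply Lemma 5 to the $j+k+1$ intervals on which $z_p$ is constant. Let $v^0,\dots,v^{j+k}\in D(\eta)$ be the values of $v$.

*The dimension of $U$.* The form $v\mapsto g\cdot v$ is constant on the smallest face of $D(\eta)$ containing $v^q$. Otherwise, there would be $\delta$ with $v^q\pm\delta\in D(\eta)$ and $g\cdot\delta\ne0$. Using these two values on the two halves of the interval, in either order, would give two distinct elements of $\Delta_\rho$ with midpoint $z_p$.

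This face contains a vertex $M\Pi\eta$. Consequently, the jump vector $\gamma$ is the image of $\Pi\eta\in U$ under one of finitely many linear maps, which do not depend on $p$.

By (16), these vectors fill a relatively open subset of a $k$-dimensional affine space as $p$ runs over $O$. The range of one of the maps must then contain the whole affine space. If $j\ge1$, that space misses the origin. Hence $\dim U\ge k$, and $\dim U\ge k+1$ if $j\ge1$.

*The dimension of $U^\perp$.* Fix $p\in O$, and suppose that $\dim U^\perp<j+k$. The points $v^q\in\eta+U^\perp$ are then affinely dependent, so $\sum_qh_q=0$ and $\sum_qh_qv^q=0$ for some $h\ne0$.

Change the lengths of the intervals by $\varepsilon h_q$ and keep the values $v^q$. The mean remains $\eta$, and $P_q$ moves to $P_q+\varepsilon H_q$ for a vector $H\ne0$. Lemma 5 gives

$$c+\sum_q\gamma_q\chi_{(0,P_q+\varepsilon H_q)}\in\Delta_\rho$$

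for small $\varepsilon$ of either sign. Since $z_p$ is optimal for every $y\in Y_p$, differentiation at $\varepsilon=0$ yields

$$\sum_q\gamma_qH_q\,y(P_q)=0\qquad\text{for all }y\in Y_p.$$

The set $Y_p$ is non-empty and open in the common kernel of the $\Psi_{i,p_i}$. The last functional is therefore a linear combination of them. But it is a non-zero purely atomic measure, which contradicts the independence of their absolutely continuous parts. Thus $\dim U^\perp\ge j+k$, and adding the two bounds completes the proof. □

### 6.2. Further Risk Measures

A co-monotonically additive risk measure has the form $\rho(y)=-\int_0^1q_y(p)\varphi(p)\,dp$, where $q_y$ is the quantile function and $\varphi$ is a non-increasing probability density (Kusuoka 2001). Continuity on $L^1$ makes $\varphi$ bounded.

**Corollary 1.** *Let $\rho\neq-\mathbb E$ be a co-monotonically additive risk measure. If $\varphi$ is almost everywhere a step function with finitely many values, then $\operatorname{ord}(\rho)$ is the number of these values. Otherwise, $\operatorname{ord}(\rho)=\infty$.*

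**Proof.** The first claim is Theorem 4 with $k=0$. If $\operatorname{ord}(\rho)<\infty$, then $\rho=\rho_Q$, and $\Delta_\rho$ is the set of variables $z$ in (2). The density $\varphi\in\Delta_\rho$ is optimal for $y(\omega)=\omega$. By (4), each $z_i$ equals $b_i$ on $\{y<-\lambda^i\}$ and $-a_i$ on $\{y>-\lambda^i\}$. Hence $\varphi$ takes at most $N+1$ values. □

**Example 1.** Polytopes do not suffice in Theorem 3(a). Take $N=1$ and $Q=\{(a,b)\ge0;\ a^2+b^2\le1\}$. Formula (5) gives

$$\rho_Q(-\chi_{(0,p)})=p+\frac{p(1-p)}{\sqrt{p^2+(1-p)^2}}.$$

For a polytope, (3) at $y=-\chi_{(0,p)}$ reduces to a finite linear program with coefficients affine in $p$. Its value at every $p$ is then given by one of finitely many rational functions. The displayed function agrees with any rational function at only finitely many points. Thus this risk measure satisfies (a)–(c), but it has no linear representation with polyhedral $C$.

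## 7. Discussion and Conclusions

### 7.1. Discussion

Condition (c) of Theorem 3 involves only equally likely scenarios, a subsequence of sample sizes, and approximate values. It nevertheless yields the exact problem (3), which is solvable for every integrable gain on every probability space. If the gain depends linearly on a decision variable, (3) can be inserted into the objective or the constraints of a risk management problem, as Balbás et al. (2023) do with (1).

There are several limitations. The lower bounds for scenario programs assume symmetry. Programs that treat scenarios unequally can be smaller, as Goemans (2015) showed for the permutahedron, and no lower bound is claimed for them. Risk measures that are not finite and continuous on $L^1$ are not covered. The compactness argument does not say how large $n$ must be. Lastly, size counts inequalities and does not measure running time.

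### 7.2. Conclusions

Among continuous, coherent, and law-invariant risk measures on $L^1$, those with a linear representation are exactly the maxima (6), and all of them have the bidual representation (3). They are also exactly those with symmetric linear approximations of linear size. The optimal number of inequalities per scenario is the integer $\operatorname{ord}(\rho)$. It equals two for the expectile, and Theorem 4 gives its value for every finite mixture of expectiles and CVaRs.
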